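\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Radv}{R_{\mathrm{adv}}}
\newcommand{\Rrob}{R_{\mathrm{rob}}}
\DeclareMathOperator{\sign}{sign}

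\title{Revisiting Standard Training:\\ A Quadratic Barrier to Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accuracy and robustness stop being in conflict once an adversarial perturbation is required to preserve the true label. This leaves open whether standard training finds the classifiers that have both. In this work, we study the question for all learning algorithms that are equivariant under rotations of the input. These include fully connected networks of any width and depth trained by gradient descent. Take any $n\ge d$ training points in $\real^d$ with bounded features, observed with independent noise. We show that an edit of a few features of a test point can be imitated by a perturbation of $L_\infty$ norm $O(\sqrt{n\log d}/d)$: every such algorithm responds to the perturbed point exactly, in distribution, as it responds to the edited one. The perturbation does not depend on the algorithm. As a result, on every noisy task whose classes differ in a few features, standard accuracy and robust accuracy sum to at most $1+o(1)$ as long as $n=o(d^2/\log d)$. This holds even when the Bayes classifier is robust and adversarial training succeeds with $O(d)$ samples. For nonlinear models with Gaussian irrelevant features we further determine the optimal trade-off exactly. It equals the trade-off under the old definition of adversarial risk, in fixed dimension, with perturbations in an ellipsoid given by the Fisher information.
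\end{abstract}

\section{Introduction}
\label{sec:intro}
Neural networks trained for accuracy can be fooled by changing every input coordinate slightly, and one perturbation often fools many different networks \citep{szegedy,goodfellow}. One explanation is that accuracy and robustness are incompatible \citep{tsipras}. \citet{suggala} argued that this comes from counting perturbations which change the true label. They count only perturbations that preserve the label of a base classifier $g$, and study the objective
\begin{equation}
\label{eqn:joint}
R(f)+\lambda \Radv(f),
\end{equation}
where $R$ is the standard risk and $\Radv$ is their revised adversarial risk. If $g$ is Bayes optimal, then $g$ minimizes both terms. They go on to ask whether standard training is then enough. They give three examples where it is not, each involving a linear classifier on a Gaussian mixture.

We briefly review what has been learned about this question since. Deep networks with \emph{random} weights have adversarial examples \citep{danielyschacham,bartlett,montanari,daniely25}, and \citet{bartlett} ask whether the mechanism survives training. For trained networks, there are results for two-layer ReLU networks in the lazy regime \citep{wang}, on nearly orthogonal points or clusters \citep{vardi,frei}, and on data in a subspace \citep{melamed}. These results concern $L_2$ perturbations and rely on the particular architecture. Indeed, \citet{minvidal} argue that another activation function avoids the problem on clustered data. \citet{vilucchio} compute the label-preserving adversarial error of linear empirical risk minimizers when the sample size $n$ is proportional to the dimension $d$.

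A second line of work concerns sample complexity. \citet{schmidt} give a Gaussian model in which robustness needs about $\sqrt d$ times more samples than accuracy, for every learner, adversarially trained or not. In the distribution-free setting, learners built on adversarial training attain the usual VC rates \citep{cullina,montasser,hanneke}. For $L_2$ perturbations in multi-index models, \citet{mousavi} show that standard feature learning already gives the right representation. A third line uses the rotational symmetry of gradient descent to bound its \emph{standard} risk from below, for all fully connected architectures at once \citep{ng,lizhangarora,abbe,ghosh}.

These works leave room for the hope that a deeper network, a better loss, longer training or a moderate amount of extra data makes standard training robust whenever the Bayes classifier is. To see what stands in the way, suppose the label depends on the first coordinate alone. A linear classifier fitted to $n$ samples puts weights of size about $n^{-1/2}$ on the other coordinates. Their $L_2$ norm is $\sqrt{d/n}$, so they do not affect accuracy once $n\gg d$. Their $L_1$ norm is $d/\sqrt n$, so an $L_\infty$ adversary can exploit them until $n\gg d^2$. This is the linear explanation of \citet{goodfellow}. A nonlinear classifier might escape it, for instance by noticing that its input has been tampered with. We show that under rotational symmetry there is no escape.

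\textbf{Contributions.} In Section~\ref{sec:standard} we define the class of equivariant learners. We then present three results. Our main result, in Section~\ref{sec:counterfeit}, holds for an arbitrary training set observed with noise. It constructs a single perturbation of size $O(\sqrt{n\log d}/d)$ which every equivariant learner mistakes for a large edit of a few features. In Section~\ref{sec:necessity} we deduce that, on every noisy task whose classes differ by such edits, an accurate equivariant learner is fooled on almost all inputs until $n$ is of order $d^2/\log d$. To our knowledge, this is the first proof of small label-preserving adversarial examples for trained networks with no restriction on depth, width, activation, loss or training time. In Section~\ref{sec:old} we show that the scale $\sqrt n/d$ is sharp, and find the exact limit of objective~\eqref{eqn:joint} over all equivariant learners for a general family of nonlinear models. All proofs are in the Appendix.

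\section{Preliminaries}
\label{sec:prelim}
Let $(\x,y)\in\real^d\times\{-1,1\}$ follow a distribution $P$. A classifier is a Borel map $f:\real^d\to\{-1,1\}$. Fix a radius $\epsilon>0$ and a base classifier $g$. The standard risk, the robust error, and the adversarial risk of \citet{suggala} are
\begin{align*}
R(f)&=\Pr\big(f(\x)\ne y\big),\\
\Rrob(f)&=\Pr\big(\exists\,\|\bdelta\|_\infty\le\epsilon:\ f(\x+\bdelta)\neq y\big),\\
\Radv(f)&=\Pr\big(f(\x)=g(\x),\ \exists\,\|\bdelta\|_\infty\le\epsilon:\ g(\x+\bdelta)=g(\x)\ne f(\x+\bdelta)\big).
\end{align*}
Note that $\Radv(g)=0$ and $\Radv(f)\le \Rrob(f)+R(g)$. \citet{suggala} also consider the old definition, in which the perturbation need not preserve $g$. For a set of perturbations $\calE$ it reads
\[
H_{\calE}(f)=\Pr\big(f(\x)=g(\x),\ \exists\,\vb\in\calE:\ f(\x+\vb)\neq g(\x)\big).
\]
These events are analytic sets, and hence are measurable in the completion of any Borel probability measure.

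A training set is written $S=\{(\x_i,y_i)\}_{i=1}^n$. For an orthogonal matrix $\Theta$ we let $\Theta S=\{(\Theta\x_i,y_i)\}_{i=1}^n$. We write $\eb_j$ for the coordinate vectors, $\gamma_d$ for the standard Gaussian density on $\real^d$, and $\Phi$ for the standard normal distribution function. The symbols $O_P$ and $o_P$ denote bounds in probability.

\section{Standard Training}
\label{sec:standard}
A learner maps a training set $S$ and an independent random seed to a function $f_S$ on $\real^d$, and $f_S(\x)$ is jointly Borel in $S$, $\x$ and the seed. Usually $f_S$ is a classifier, but in Section~\ref{sec:counterfeit} it can have any output, such as a vector of scores. We use only one property of standard training, which was isolated by \citet{ng}.

\begin{definition}[Equivariant Learner]
A learner is equivariant if $f_{\Theta S}(\Theta\x)$ and $f_S(\x)$ have the same distribution over the seed, for every $S$, every $\x$ and every orthogonal $\Theta$.
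\end{definition}

Consider any network of the form $\x\mapsto F(W\x;\theta)$, where $W$ is initialized with i.i.d.\ centered Gaussian entries, independently of $\theta$. Replacing $S$ by $\Theta S$ and $W$ by $W\Theta^T$ leaves all activations unchanged and multiplies the gradient in $W$ by $\Theta^T$ on the right. It also preserves the initial distribution. So gradient descent on such a network is equivariant, for any $F$, any loss and any number of steps. Minibatches, momentum and weight decay do not affect this argument. Other examples are kernel methods with radial or inner product kernels, Euclidean nearest neighbors, and Gaussian data augmentation or smoothing applied to any of these.

Adversarial training against $L_\infty$ perturbations is not equivariant, since it uses the coordinate axes. Neither are $L_1$ penalties, Adam or convolutional networks, and our lower bounds do not apply to them directly. However, any learner becomes equivariant if its inputs are first written in a uniformly random basis. So the bounds measure what is lost by not using the axes.

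\section{Adversarial Examples for All Equivariant Learners}
\label{sec:counterfeit}
In this section the data are arbitrary, except that they are observed with noise, as in smoothed analysis \citep{spielman}. We choose units in which the noise has order one. The noise need not be Gaussian, and so need not be rotation invariant.

\begin{assumption}
\label{ass:noise}
A noise vector has i.i.d.\ coordinates with density proportional to $e^{-K}$, where $K$ is an even $C^2$ function with $\kappa^{-1}\le K''\le\kappa$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $n\ge d\ge2$ and $B\ge1$. Fix any points $\cb_1,\dots,\cb_n,\cb,\cb'\in[-B,B]^d$ and any labels $y_1,\dots,y_n$. Let $\bxi_1,\dots,\bxi_n,\z$ be independent noise vectors, and let
\[
S=\{(\cb_i+\bxi_i,y_i)\}_{i=1}^n,\qquad \x=\cb+\z,\qquad \x'=\cb'+\z .
\]
Put $\vb=\cb'-\cb$ and
\[
\Lambda=B\|\vb\|_2+\max_{\ab\in\{\cb_1,\dots,\cb_n,\cb,\cb'\}}|\vb^T\ab|\ \le\ 2B\|\vb\|_1,\qquad
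\eta=\frac{\Lambda\sqrt{n\log d}}{d}.
\]
Then there are a perturbation $\bdelta$ and an orthogonal matrix $\Theta$, both measurable functions of the fixed points and the noise, with the following properties.
\begin{enumerate}
\item (\textbf{Size}). $\E\|\bdelta\|_\infty\le C\eta\,(1+\eta\|\vb\|_2)$, where $C$ depends only on $\kappa$.
\item (\textbf{Exact imitation}). The pair $(\Theta S,\Theta(\x+\bdelta))$ has the same distribution as $(S,\x')$. Consequently, for every equivariant learner, $f_S(\x+\bdelta)$ has the same distribution as $f_S(\x')$.
\end{enumerate}
\end{theorem}

Suppose that $\cb'$ is obtained from $\cb$ by editing a few features, that the edit changes the class, and that $n\log d\ll d^2$. The point $\x+\bdelta$ is then close to $\x$ in \emph{every} coordinate, including the edited ones. An observer who reads coordinates sees $\x$. An equivariant learner sees $\x'$.

The perturbation depends on the training set, but not on the learner or its weights. Since a tuple of equivariant learners with independent seeds is again equivariant, this has two consequences. First, the attack transfers: it fools a whole collection of models with the same probability that all of them classify $\x'$ correctly. Second, no equivariant detector can expose it: such a detector flags $\x+\bdelta$ exactly as often as it flags the natural input $\x'$.

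The proof never looks at the learner. An equivariant learner cannot tell if the training set and the test point are rotated together. The test noise $\z$ has length of order $\sqrt d$, so a rotation by an angle of order $\|\vb\|_2/\sqrt d$ in the plane of $\vb$ and $\z$ moves the test point by about $\vb$. The difficulty is that this rotation changes the distribution of the training set, by a large amount when $n\gg d$. We correct this by treating the orientation of the training set as the position of a mechanical system, and the test noise as its momentum. The resulting flow preserves the joint distribution exactly, as in Hamiltonian Monte Carlo \citep{duane}. Up to smaller terms, the adversarial perturbation is the change in momentum. The force on each coordinate is a sum of $n$ independent centered terms divided by $d$, which gives the scale $\sqrt n/d$.

\section{Necessity of Adversarial Training}
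\label{sec:necessity}
We now return to i.i.d.\ samples and to the question of \citet{suggala}. The following Theorem applies to any task in which a bounded edit turns one class into the other. An example is an image whose class is decided by a small object, at any position, on a background with any distribution.

\begin{theorem}
\label{thm:risk}
Let $n\ge d\ge2$ and $B\ge1$. Suppose $y$ is uniform on $\{-1,1\}$ and $\x=\cb+\z$, where $\cb\in[-B,B]^d$ and $\z$ is a noise vector independent of $(\cb,y)$. Suppose the distributions of $\cb$ given $y=1$ and given $y=-1$ have a coupling $(\cb_{+},\cb_{-})$ with $\|\cb_{+}-\cb_{-}\|_1\le D$ almost surely. Let
\[
\eta_0=\frac{2BD\sqrt{n\log d}}{d},\qquad \beta=\frac{C\eta_0(1+D\eta_0)}{\epsilon},
\]
with $C$ as in Theorem~\ref{thm:main}. Then every equivariant learner trained on $n$ i.i.d.\ samples satisfies the following.
\begin{enumerate}
\item (\textbf{Robust error}). $\E R(f_S)+\E\Rrob(f_S)\ge1-\beta$.
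\item (\textbf{Adversarial risk}). For every base classifier $g$, $\ 2\,\E R(f_S)+\E\Radv(f_S)\ge1-\Rrob(g)-\beta$.
\end{enumerate}
\end{theorem}

For fixed $B$, $D$ and $\epsilon$ we have $\beta\to0$ whenever $n=o(d^2/\log d)$. The first part then says that robust accuracy is at most standard \emph{error}, up to $o(1)$. A constant classifier already achieves this. The second part says that the revised definition does not help. Some bound on the distance between the classes is needed, since a classifier with Euclidean margin above $\epsilon\sqrt d$ is automatically robust.

\paragraph{Sparse Gaussian mixture.} Consider the model of \citet{suggala}, in which $\x\,|\,y\sim\mathcal N(y\w^*,I_d)$ and $g(\x)=\sign(\x^T\w^*)$. Take $\w^*=3\eb_1$ and $\epsilon=0.1$. The Bayes rule $g$ is unique, and $\Rrob(g)=\Phi(-2.9)<0.002$. For sparse $\w^*$, they exhibit one nearly optimal linear classifier with adversarial risk at least $0.95$. Theorem~\ref{thm:risk} shows that, for large $d$ and $n=o(d^2/\log d)$, \emph{every} equivariant learner with expected standard risk at most $0.02$ has expected adversarial risk at least $0.95$.

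The exponent $2$ cannot be improved. Let $\hat\w=\frac1n\sum_iy_i\x_i$. The classifier $\sign(\x^T\hat\w)$ is equivariant and has robust error $\Phi\big((\epsilon\|\hat\w\|_1-\hat\w^T\w^*)/\|\hat\w\|_2\big)$. Since $\E\|\hat\w-\w^*\|_1\le d/\sqrt n$, this tends to $\Rrob(g)$ when $n/d^2\to\infty$. Its standard risk is already optimal when $n/d\to\infty$.

\paragraph{Comparison with adversarial training.} The robust losses of halfspaces have VC dimension at most $d+1$ \citep{cullina}. So in the example above, minimizing the empirical robust error over halfspaces gives $\E\Rrob(f_S)\le\Rrob(g)+O(\sqrt{d/n})$. More generally, if $g$ lies in a class of VC dimension $m$, an aggregate of adversarially trained classifiers has expected robust error at most $\Rrob(g)+O(\sqrt{m/n})$ \citep[Theorem~1]{hanneke}. Whenever $m=O(d)$ and $\Rrob(g)$ is small, adversarial training thus needs $O(d)$ samples on the tasks of Theorem~\ref{thm:risk}, while every equivariant learner needs order $d^2/\log d$.

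\section{Return of the Old Definition}
\label{sec:old}
We next ask for the best value of objective~\eqref{eqn:joint} that an equivariant learner can reach when $d\ll n\ll d^2$. We consider models with $k$ relevant features and many irrelevant ones.

\begin{assumption}
\label{ass:model}
We have $\x=(\ub,\z)\in\real^k\times\real^{d-k}$, where $\z$ is standard Gaussian and independent of $(\ub,y)$. The pair $(\ub,y)$ has a fixed distribution $Q$ with density $e^{\psi_y(\ub)}\gamma_k(\ub)$. The functions $\psi_{1},\psi_{-1}$ are $C^3$, with bounded derivatives of orders one to three. With $\sv(\ub,y)=\nabla\psi_y(\ub)$, the matrix
\[
\calI=\E\big[\sv(\ub,y)\sv(\ub,y)^T\big]
\]
is positive definite. The base classifier is the Bayes rule: $g(\x)=g(\ub)$ equals $1$ if $\psi_1(\ub)>\psi_{-1}(\ub)$, and $-1$ otherwise.
\end{assumption}

The matrix $\calI$ is the Fisher information of $Q$ relative to the Gaussian. It is positive definite unless both functions $\psi_y$ are constant along a common direction. The smoothness condition holds if each class is a finite mixture of Gaussians with identity covariance. It also holds for Gaussian inputs with logistic labels, when the logit is a nonlinear function with three bounded continuous derivatives.

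\begin{theorem}
\label{thm:exact}
Suppose Assumption~\ref{ass:model} holds, and fix $\lambda\ge0$ and $\rho>0$. Let $d\to\infty$ with $n/d\to\infty$, $n/d^2\to0$ and $\epsilon d/\sqrt n\to\rho$. Define
\[
\calE=\Big\{\vb\in\real^k:\ \vb^T\calI\vb\le\tfrac2\pi\rho^2\Big\},\qquad
V=\inf_{h:\real^k\to\{-1,1\}}\ R(h)+\lambda H_{\calE}(h),
\]
where the risks of $h$ are computed under $Q$.
\begin{enumerate}
\item (\textbf{Lower bound}). Every sequence of equivariant learners satisfies
\[
\liminf\ \E\big[R(f_S)+\lambda\Radv(f_S)\big]\ge V.
\]
This remains true if the adversary may change only the irrelevant features.
\item (\textbf{Upper bound}). There is a sequence of equivariant learners, depending on $Q$, $\lambda$ and $\rho$, for which $\E[R(f_S)+\lambda\Radv(f_S)]\to V$.
\item (\textbf{Trade-off}). If $\lambda>0$, the set $\{\psi_1=\psi_{-1}\}$ is null, and $g$ is not almost everywhere constant, then $V>R(g)$.
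\end{enumerate}
\end{theorem}

The Theorem identifies the two definitions of adversarial risk with each other. On one side, the adversary has a vanishing budget, and it leaves even the conditional distribution of the label unchanged. On the other, it moves the relevant features by a constant amount and may change the true label. For equivariant learners these two adversaries are equally strong. So the trade-off which the revised definition removes at the population level reappears in full for standard training, at the radius $\sqrt{2/\pi}\,\epsilon d/\sqrt n$ in the Fisher norm.

The gap $V-R(g)$ is due entirely to equivariance. A learner which knows $Q$ and may use the axes only has to choose among at most $d^k$ placements of the relevant features. Any two of the resulting distributions are either equal or at least a fixed distance apart. By the bound~\eqref{eqn:yatracos} in the Appendix, such a learner outputs $g$ itself with probability tending to one as soon as $n/\log d\to\infty$.

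\section{Summary and Future Work}
In this work, we showed that rotational symmetry and noise in the data are enough to produce adversarial examples in trained models. These examples preserve the true label, transfer between all equivariant learners, and cannot be detected by any of them. On tasks whose classes differ in a few features they persist until the sample size is nearly quadratic in the dimension. For models with Gaussian irrelevant features, we found their exact cost.

Two directions remain open. One is to treat learners with less symmetry, such as convolutional networks or Adam. Symmetry under signed permutations cannot suffice for this, because $L_\infty$ adversarial training has that symmetry too. The other is computational: the optimal learner in Theorem~\ref{thm:exact} starts with an exhaustive search, and we do not know for which models gradient descent attains the value $V$.

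\appendix

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Intermediate Results}
We first construct the flow, in a form general enough for Theorem~\ref{thm:exact} as well. Write $X=(\x_1,\dots,\x_n)\in\real^{d\times n}$. Fix $\vb\in\real^d$ and $J\subseteq\{1,\dots,d\}$. For $j\in J$, define an antisymmetric matrix and the derivative along the rotation that it generates:
\[
A_j=\vb\eb_j^T-\eb_j\vb^T,\qquad L_jF(X)=\frac{d}{dt}F\big(e^{tA_j}X\big)\Big|_{t=0}.
\]
The following Lemma is a case of the standard construction of measure-preserving dynamics from an antisymmetric matrix field \citep{duane,ma}. We include the proof.

\begin{lemma}
\label{lem:flow}
Let $X$ have a positive $C^2$ density $p$. Let $\z\in\real^J$ be independent of $X$, with coordinates as in Assumption~\ref{ass:noise}. Let $a_j$, $j\in J$, be $C^2$ functions of $X$, and put
\[
T_j=L_j\log p,\qquad b_j=a_jT_j+L_ja_j,\qquad \bzeta=\sum_{j\in J}a_j(X)K'(z_j)\eb_j .
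\]
Then the system
\[
\dot X=(\vb\bzeta^T-\bzeta\vb^T)X,\qquad \dot z_j=b_j(X)\quad(j\in J),
\]
started at $(X,\z)$, has a solution for all times, and $(X(t),\z(t))$ has the same distribution as $(X,\z)$ for every $t$. Moreover $X(t)=\Theta(t)X$ for orthogonal matrices $\Theta(t)$ which satisfy, for all $t\in[0,1]$ and $\w\in\real^d$,
\begin{align}
\|\Theta(t)-I\|_{\mathrm{op}}&\le2\|\vb\|_2\int_0^1\|\bzeta(t')\|_2\,dt',\label{eqn:angle}\\
\Theta(1)^T\w&=\w-\int_0^1\Theta(t)^T\Big[(\bzeta(t)^T\w)\,\vb-(\vb^T\w)\,\bzeta(t)\Big]dt.\label{eqn:pullback}
\end{align}
\end{lemma}

\begin{proof}
The vector field is $C^1$. Let $M=\vb\bzeta^T-\bzeta\vb^T=\sum_ja_jK'(z_j)A_j$, and solve $\dot\Theta=M\Theta$ with $\Theta(0)=I$. Since $M$ is antisymmetric, $\Theta(t)$ is orthogonal, and $X(t)=\Theta(t)X$. So $X(t)$ stays in a compact set, on which the $b_j$ are bounded. Hence $\z(t)$ grows at most linearly and the solution is global. Integrating $\dot\Theta=M\Theta$ gives~\eqref{eqn:angle}, and integrating $\dot\Theta^T=-\Theta^TM$ gives~\eqref{eqn:pullback}.

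Let $\pi\propto p(X)\exp(-\sum_jK(z_j))$ be the joint density. By Liouville's theorem it suffices to show that $\pi$ times the vector field has zero divergence. The field $X\mapsto A_jX$ has divergence $n\operatorname{tr}A_j=0$. So the $X$ coordinates contribute
\[
\sum_jK'(z_j)\,L_j(\pi a_j)=\pi\sum_jK'(z_j)\,b_j .
\]
Since $b_j$ does not depend on $\z$, the $\z$ coordinates contribute $\sum_jb_j\,\partial\pi/\partial z_j=-\pi\sum_jK'(z_j)b_j$. The two contributions cancel.
\end{proof}

In what follows we write $\Delta=\int_0^1\max_{j\in J}|b_j(X(t))|\,dt$, so that
\begin{equation}
\label{eqn:Delta}
\|\z(1)-\z(t)\|_\infty\le\Delta\qquad\text{for all }t\in[0,1].
\end{equation}
By Lemma~\ref{lem:flow}, the moments of any function of the state at a single time can be computed at time $0$. We refer to this as stationarity.

\subsection{Main Argument}
Constants $C$ depend only on $\kappa$. Assumption~\ref{ass:noise} gives $|K'(r)|\le\kappa|r|$ and $r^2/(2\kappa)\le K(r)-K(0)\le\kappa r^2/2$. So for a noise coordinate $z$, both $z$ and $K'(z)$ are centered with sub-Gaussian norm at most $C$, and $K(z)$ has variance at most $C$. Integration by parts gives $\E[zK'(z)]=1$.

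\paragraph{Exact imitation.} Apply Lemma~\ref{lem:flow} with $J=\{1,\dots,d\}$, $a_j=1/d$ and $p(X)\propto\exp(-\sum_{i,l}K(x_{il}-c_{il}))$. Then $b_j=T_j/d$ and $\bzeta=K'(\z)/d$, with $K'$ applied coordinatewise. Define
\[
\Theta=\Theta(1),\qquad \w=\cb'+\z(1),\qquad \bdelta=\Theta^T\w-\x .
\]
These depend continuously on the fixed points and the noise. We have $(\Theta X,\Theta(\x+\bdelta))=(X(1),\cb'+\z(1))$, which has the distribution of $(X,\x')$. For an equivariant learner, $f_S(\x+\bdelta)$ and $f_{\Theta S}(\Theta(\x+\bdelta))$ have the same distribution given the noise. This proves the second part.

\paragraph{Change in momentum.} We have
\[
T_j=\sum_{i=1}^n\Big[K'(\xi_{ij})\,\vb^T\x_i-x_{ij}\,\vb^TK'(\bxi_i)\Big].
\]
The summands are independent, with mean $v_j-v_j=0$. The sub-Gaussian norms of $K'(\xi_{ij})$, $\vb^T\x_i$, $x_{ij}$ and $\vb^TK'(\bxi_i)$ are at most $C$, $C\Lambda$, $CB$ and $C\|\vb\|_2$ respectively. So each summand has sub-exponential norm at most $C\Lambda$. Bernstein's inequality \citep[Lemma~2.7.7 and Theorem~2.8.1]{vershynin} and a union bound give $\E\max_jT_j^2\le C\Lambda^2(n\log d+\log^2d)\le C\Lambda^2n\log d$. By Jensen's inequality and stationarity,
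\begin{equation}
\label{eqn:Delta2}
\E\Delta^2\le C\eta^2 .
\end{equation}

\paragraph{Size of the perturbation.} Let $\alpha(t)=\bzeta(t)^T\w$. Since $\w-\x=\vb+\z(1)-\z(0)$, Equation~\eqref{eqn:pullback} gives
\[
\bdelta=\z(1)-\z(0)+\int_0^1\Big[\underbrace{(I-\Theta(t)^T)\vb}_{E_1}+\underbrace{(1-\alpha(t))\,\Theta(t)^T\vb}_{E_2}+\underbrace{(\vb^T\w)\,\Theta(t)^T\bzeta(t)}_{E_3}\Big]dt .
\]
By~\eqref{eqn:Delta} and~\eqref{eqn:Delta2}, $\E\|\z(1)-\z(0)\|_\infty\le C\eta$. We bound the other three terms in the Euclidean norm.

By stationarity, $\E\|\bzeta(t)\|_2^2\le C/d$ and $\E(\vb^T\w)^2\le C\Lambda^2$. Also $\|\vb\|_2^2=\vb^T\cb'-\vb^T\cb\le2\Lambda$. So~\eqref{eqn:angle} and the Cauchy--Schwarz inequality give
\[
\E\|E_1\|_2\le C\Lambda/\sqrt d,\qquad \E\|E_3\|_2\le C\Lambda/\sqrt d .
\]
For $E_2$, write
\[
\alpha(t)-1=\big[\bzeta(t)^T(\cb'+\z(t))-1\big]+\bzeta(t)^T(\z(1)-\z(t)).
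\]
The bracket is an average of $d$ independent centered variables with variance at most $CB^2$. For the last term, let $\bar K(\z)=\frac1d\sum_jK(z_j)$. Taylor's theorem and~\eqref{eqn:Delta} give
\[
\big|\bzeta(t)^T(\z(1)-\z(t))\big|\le\big|\bar K(\z(1))-\bar K(\z(t))\big|+\kappa\Delta^2/2 .
\]
By stationarity, $\bar K(\z(1))$ and $\bar K(\z(t))$ have the same mean, and each has variance at most $C/d$. Hence $\E|\alpha(t)-1|\le C(B/\sqrt d+\eta^2)$, and
\[
\E\|E_2\|_2\le C\big(\Lambda/\sqrt d+\eta^2\|\vb\|_2\big).
\]
Finally $\Lambda/\sqrt d\le C\eta$, because $n\ge d\ge2$. Adding the four bounds proves the first part. \qed

\section{Proof of Theorem~\ref{thm:risk}}
Draw $(\cb_+,\cb_-)$ from the coupling and, independently, a uniform label $y$. Let $\cb$ be the member of the pair with label $y$, and let $\cb'$ be the other one. With $\x=\cb+\z$ and $\x'=\cb'+\z$, both $(\x,y)$ and $(\x',-y)$ follow $P$ and are independent of $S$.

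Condition on all labels and all noiseless points, and let $\bdelta$ be the perturbation of Theorem~\ref{thm:main}. Here $\eta\le\eta_0$ and $\|\vb\|_2\le D$. Using Markov's inequality and then removing the conditioning, we get
\[
\Pr(\|\bdelta\|_\infty>\epsilon)\le\beta,\qquad \Pr\big(f_S(\x+\bdelta)=-y\big)=\Pr\big(f_S(\x')=-y\big)=1-\E R(f_S).
\]
If $\|\bdelta\|_\infty\le\epsilon$ and $f_S(\x+\bdelta)=-y$, then $f_S$ makes a robust error at $(\x,y)$. This proves the first part. Suppose in addition that $f_S(\x)=y$, and that $g$ equals $y$ on the whole $\epsilon$-ball around $\x$. Then $\x$ is counted in $\Radv(f_S)$. These two events fail with probabilities $\E R(f_S)$ and $\Rrob(g)$, which proves the second part. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\subsection{Intermediate Results}
In this section, constants never depend on $d$, $n$ or the learner. The assumptions of the Theorem imply
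\begin{equation}
\label{eqn:regime}
\epsilon\to0,\qquad d^{-1/2}=o(\epsilon).
\end{equation}

We first express $V$ through randomized classifiers, by the level set argument familiar from \citet{bungert}. For a Borel function $q:\real^k\to[0,1]$ and a set $\calV\subseteq\calE$ containing $0$, let
\[
\mathcal J_{\calV}(q)=\E_Q\Big[\tfrac{1+y}2-y\,q(\ub)\Big]+\lambda\,\E_Q\Big[\sup_{\vb\in\calV}g(\ub)\big(q(\ub)-q(\ub+\vb)\big)\Big].
\]
If $q$ is the indicator of $\{h=1\}$, then $\mathcal J_\calE(q)=R(h)+\lambda H_\calE(h)$.

\begin{lemma}
\label{lem:relax}
The value $V$ is the infimum of $\mathcal J_\calE(q)$ over Lipschitz $q$. Moreover, $\mathcal J_\calV(q)\ge V$ for every Borel $q$ and every countable dense $\calV\subseteq\calE$ containing $0$.
\end{lemma}

\begin{proof}
Let $V_0$ be the infimum over Lipschitz $q$. For such a $q$, let $r$ be uniform on $[0,1]$, and let $h_r$ predict $1$ exactly where $q>r$. If $g(\ub)=1$, then $\ub$ is counted in $H_\calE(h_r)$ exactly when $\min_{\vb\in\calE}q(\ub+\vb)\le r<q(\ub)$. The case $g(\ub)=-1$ is symmetric. So $\mathcal J_\calE(q)=\E_r[R(h_r)+\lambda H_\calE(h_r)]$, and $V_0\ge V$.

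Now let $q$ be Borel, and let $\calV$ be either $\calE$ or a set as in the statement. Let $\nu_\theta$ be a smooth, compactly supported mollifier of width $\theta$, and put $m_y(\ub)=\sup_{\vb\in\calV}(-y\,q(\ub+\vb))$. The function $q_\theta=q*\nu_\theta$ is Lipschitz and $\calV$ is dense, so
\[
\sup_{\vb\in\calE}\big(-y\,q_\theta(\ub+\vb)\big)=\sup_{\vb\in\calV}\big(-y\,q_\theta(\ub+\vb)\big)\le(m_y*\nu_\theta)(\ub).
\]
As $\theta\to0$, we have $q_\theta\to q$ and $m_y*\nu_\theta\to m_y$ almost everywhere. Since $\ub$ has a density, bounded convergence gives $V_0\le\limsup\mathcal J_\calE(q_\theta)\le\mathcal J_\calV(q)$. Taking $\calV=\calE$ and $q$ an indicator gives $V_0\le V$. Both claims follow.
\end{proof}

The next Lemma sharpens Theorem~\ref{thm:main} in the present model. It removes the logarithm, attains the optimal constant, and leaves the relevant features untouched. For a learner, define
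\[
q_d(\ub)=\Pr\big(f_S(\ub,\z)=1\big),
\]
where the probability is over $S$, $\z$ and the seed.

\begin{lemma}
\label{lem:attack}
Let $\vb$ be in the interior of $\calE$. There is a perturbation $\bdelta=\bdelta(S,\ub,\z)$, which vanishes on the first $k$ coordinates and satisfies $\|\bdelta\|_\infty\le\epsilon$, such that for every $\phi\in L^1(\real^k)$
\[
\int\phi(\ub)\Pr\big(f_S((\ub,\z)+\bdelta)=1\big)\,d\ub=\int\phi(\ub)\,q_d(\ub+\vb)\,d\ub+o(1),
\]
uniformly over equivariant learners.
\end{lemma}

\begin{proof}
For $\vb=0$ take $\bdelta=0$. Let $\vb\ne0$, and regard $\vb$ and $\z$ as vectors in $\real^d$ by padding with zeros.

\emph{Choice of the flow.} Let $Z$ be standard normal. Since $\E|Z|=\sqrt{2/\pi}$, there is a smooth, odd, compactly supported $\varphi$ with $|\varphi|\le1$ such that $\mu=\E[Z\varphi(Z)]$ satisfies $\mu\rho>\sqrt{\vb^T\calI\vb}$. Let
\[
\chi(r)=e^{r^2/2}\int_r^\infty\varphi(r')e^{-r'^2/2}\,dr'.
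\]
This function solves Stein's equation $r\chi(r)-\chi'(r)=\varphi(r)$. It is smooth, and it is compactly supported because $\varphi$ is odd. Integration by parts gives $\E\chi(Z)=\mu$.

Put $m=d-k$ and $\tau^2=n\,\vb^T\calI\vb$. Conditionally on the training labels, apply Lemma~\ref{lem:flow} with $J=\{k+1,\dots,d\}$, with $K(r)=r^2/2$, with $p$ the conditional density of $X$, and with
\[
a_j=\frac{\chi(T_j/\tau)}{m\mu}.
\]
Write $S(t)=\Theta(t)S$. Then $(S(t),\z(t))$ has the distribution of $(S,\z)$. With $\sv_i=\sv(\ub_i,y_i)$, direct differentiation gives
\[
T_j=\sum_{i=1}^n(\vb^T\sv_i)\,x_{ij},\qquad
L_jT_j=\sum_{i=1}^n\Big[x_{ij}^2\,\vb^T\nabla^2\psi_{y_i}(\ub_i)\vb-(\vb^T\ub_i)(\vb^T\sv_i)\Big].
\]
In particular $a_j$ is $C^2$, as required.

\emph{Change in momentum.} The derivative of $(\vb^T\sv)e^{\psi_y}\gamma_k$ in the direction $\vb$ integrates to zero. This shows that each summand of $L_jT_j$ has mean $-\vb^T\calI\vb$. The summands are i.i.d.\ with finite variance, so
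\[
\E\max_{j\in J}|L_jT_j+\tau^2|\le\Big(\sum_{j\in J}\operatorname{Var}(L_jT_j)\Big)^{1/2}\le C\sqrt{dn}=o(\tau^2).
\]
By Stein's equation,
\[
b_j=\frac{\tau}{m\mu}\Big[\varphi(T_j/\tau)+\chi'(T_j/\tau)\,\frac{L_jT_j+\tau^2}{\tau^2}\Big].
\]
Stationarity now gives $\Delta\le\frac{\tau}{m\mu}(1+o_P(1))$. That is,
\begin{equation}
\label{eqn:budget}
\Delta\le(c+o_P(1))\,\epsilon,\qquad c=\frac{\sqrt{\vb^T\calI\vb}}{\mu\rho}<1 .
\end{equation}

\emph{Effect of the rotation.} Since $\chi$ is bounded, $\E\|\bzeta\|_2\le C/\sqrt d$ and $\E\|\bzeta\|_1\le C$. Given $(\ub_i,y_i)_{i\le n}$, the variables $T_j/\tau$ are i.i.d.\ centered Gaussians, and their variance tends to $1$ in probability. They are independent of $\z$. Therefore
\[
\bzeta^T\z=\frac1{m\mu}\sum_{j\in J}\chi(T_j/\tau)\,z_j^2\ \to\ 1\quad\text{in }L^1 .
\]
Let $\alpha(t)=\bzeta(t)^T\z(1)$. By~\eqref{eqn:Delta}, stationarity, \eqref{eqn:budget} and~\eqref{eqn:regime},
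\[
\int_0^1|\alpha(t)-1|\,dt\le\int_0^1|\bzeta(t)^T\z(t)-1|\,dt+\Delta\int_0^1\|\bzeta(t)\|_1\,dt=o_P(1).
\]
By~\eqref{eqn:angle}, $\sup_{t\le1}\|\Theta(t)-I\|_{\mathrm{op}}=O_P(d^{-1/2})$. Write $\Theta=\Theta(1)$. Since $\vb^T\z(1)=0$, Equation~\eqref{eqn:pullback} gives
\begin{equation}
\label{eqn:shift}
\Theta^T\z(1)=\z(1)-(1+o_P(1))\,\vb+O_P(d^{-1/2}),
\end{equation}
where the factor in front of $\vb$ is a scalar and the last term is measured in the Euclidean norm.

\emph{The perturbation.} By~\eqref{eqn:shift}, for $\ub'\in\real^k$ the first $k$ coordinates of $\Theta^T(\ub',\z(1))$ are $N\ub'-\vb'$. Here $N=I_k+o_P(1)$ and $\vb'=\vb+o_P(1)$ depend only on $(S,\z)$. The matrix $N$ is singular with probability $o(1)$. On that event we set $\bdelta=0$ and replace $N$ by $I_k$ below. Define
\[
\ub'=N^{-1}(\ub+\vb'),\qquad\tilde\x=\Theta^T(\ub',\z(1)).
\]
Outside the singular event, the first $k$ coordinates of $\tilde\x$ are exactly $\ub$. For fixed $\ub$, the others are $\z(1)+O_P(d^{-1/2})$, by~\eqref{eqn:shift}. So~\eqref{eqn:Delta}, \eqref{eqn:budget} and~\eqref{eqn:regime} show that $\|\tilde\x-(\ub,\z)\|_\infty\le\epsilon$ with probability tending to one. We set $\bdelta=\tilde\x-(\ub,\z)$ when this holds outside the singular event, and $\bdelta=0$ otherwise.

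Let $F(S,\x)$ be the probability over the seed that $f_S(\x)=1$. Equivariance gives $F(S,\tilde\x)=F(S(1),(\ub',\z(1)))$. By dominated convergence in $\ub$, and then a change of variables, the left side in the Lemma equals
\[
\E\int\phi(\ub)F(S,\tilde\x)\,d\ub+o(1)=\E\int\phi(N\ub'-\vb')\,|\det N|\,F\big(S(1),(\ub',\z(1))\big)\,d\ub'+o(1).
\]
Affine changes of variables act continuously on $L^1(\real^k)$. So the $L^1$ distance between $\phi(N\cdot-\vb')|\det N|$ and $\phi(\cdot-\vb)$ tends to zero in probability, and it is at most $2\|\phi\|_1$. We may thus replace the first function by the second, at a cost $o(1)$ which does not depend on the learner. Finally, $\E F(S(1),(\ub',\z(1)))=q_d(\ub')$ for each fixed $\ub'$, by stationarity.
\end{proof}

For the upper bound we have to estimate the relevant subspace without using the axes. For a $d\times k$ matrix $W$ with orthonormal columns, let $P_W$ have density $e^{\psi_y(W^T\x)}\gamma_d(\x)$. Then $P=P_U$ with $U=(\eb_1,\dots,\eb_k)$. Let $G$ be the compact group of orthogonal $k\times k$ matrices $\Gamma$ with $\psi_y(\Gamma^T\ub)=\psi_y(\ub)$ for all $\ub,y$. Note that $P_{W\Gamma}=P_W$ and $g(\Gamma^T\ub)=g(\ub)$ for $\Gamma\in G$.

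\begin{lemma}
\label{lem:ident}
There are $c,C>0$ such that for all $d\ge2k$ and all $W$,
\[
c\min_{\Gamma\in G}\|W-U\Gamma\|_F\le\|P_W-P_U\|_1\le C\|W-U\|_F .
\]
\end{lemma}

\begin{proof}
An orthogonal map fixing $U$ moves the columns of $W$ into the first $2k$ coordinates. The other coordinates are then independent standard Gaussians under both distributions. So we may take $d=2k$. Along the segment from $U$ to $W$, the derivative of the density in $W$ is at most $C\|\x\|_2e^{C\|\x\|_2}\gamma_{2k}(\x)$. This gives the upper bound.

Suppose the lower bound fails along a sequence $W_l\notin UG$, so that the ratio of $\|P_{W_l}-P_U\|_1$ to the minimum tends to zero. Multiplying $W_l$ by an element of $G$, we may assume that $U$ is a nearest point of $UG$ to $W_l$. Along a subsequence, $W_l\to W$ with $P_W=P_U$. Then $\psi_y(W^T\x)=\psi_y(U^T\x)$ for all $\x,y$. Taking gradients and then second moments gives $W\calI W^T=U\calI U^T$. So $W$ and $U$ have the same column space, and $W\in UG$. Since $U$ is a nearest point, $W_l\to U$.

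Along a further subsequence, $(W_l-U)/\|W_l-U\|_F$ tends to a matrix $Y$ with $\|Y\|_F=1$. Let $Y_1$ and $Y_2$ be its upper and lower $k\times k$ blocks. Since $W_l^TW_l=I_k$, the block $Y_1$ is antisymmetric. By Fatou's lemma, the derivative of the density in the direction $Y$ vanishes:
\[
\sv(\ub,y)^T\big(Y_1^T\ub+Y_2^T\z\big)=0\qquad\text{for all }\ub,\z,y .
\]
Varying $\z$ gives $Y_2\,\sv(\ub,y)=0$, so $Y_2=0$ because $\calI$ is positive definite. The remaining identity says that $e^{rY_1}\in G$ for all $r$. So $r\mapsto\|W_l-Ue^{rY_1}\|_F^2$ is minimal at $r=0$, and $W_l-U$ is orthogonal to $UY_1=Y$. Passing to the limit gives $\|Y\|_F^2=0$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:estimator}
There is a randomized estimator $\hat U(S)\in\real^{d\times k}$ such that $\hat U(\Theta S)$ has the distribution of $\Theta\hat U(S)$ for all $S$ and orthogonal $\Theta$, and such that, for some random $U_*\in UG$,
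\[
\|\hat U-U_*\|_F=o_P(1),\qquad\sup_{\|\bdelta\|_\infty\le\epsilon}\operatorname{dist}\big(\hat U^T\bdelta,\calE\big)=o_P(1).
\]
\end{lemma}

\begin{proof}
We use a pilot estimate followed by Le Cam's one-step correction \citep[Section~5.7]{vdv}.

\emph{Pilot estimate.} Given $M\ge2$ candidate densities $P_1,\dots,P_M$ and $n_1$ samples from a density $P$, the minimum distance estimate of Yatracos selects a candidate $\hat P$ with
\begin{equation}
\label{eqn:yatracos}
\E\|\hat P-P\|_1\le3\min_l\|P_l-P\|_1+C\sqrt{(\log M)/n_1},
\end{equation}
where $C$ is universal \citep[Chapters~6 and~7]{devroye}. Let $\theta=\sqrt{d/n}$ and $n_1=\lceil n\sqrt\theta\,\rceil$. Take a $\theta$-net $\{W_l\}$, in the Frobenius norm, of the $d\times k$ matrices with orthonormal columns, with at most $(3\sqrt k/\theta)^{dk}$ elements. Draw a uniformly random orthogonal matrix $\Omega$. Apply the estimate, with candidates $P_{W_l}$, to the first $n_1$ samples of $\Omega^TS$. If it selects the index $l$, set $W=\Omega W_l$.

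Replacing $(S,\Omega)$ by $(\Theta S,\Theta\Omega)$ replaces $W$ by $\Theta W$. For each $\Omega$, the matrices $\Omega W_l$ again form a $\theta$-net. Let $U_*$ be a nearest point of $UG$ to $W$, and let $\omega=\|W-U_*\|_F$. Lemma~\ref{lem:ident} and~\eqref{eqn:yatracos} give $\E\,\omega\le C\theta^{3/4}\sqrt{\log(1/\theta)}$ for small $\theta$. Hence $\omega^2=o_P(\theta)$.

\emph{Correction.} Let the sums below run over the remaining $n_2=(1-o(1))n$ samples. Define
\[
\hat U=W+(I-WW^T)\frac1{n_2}\sum_i\x_i\hat\sv_i^T\calI^{-1},\qquad\hat\sv_i=\sv(W^T\x_i,y_i).
\]
This has the required equivariance. Condition on $W$. Since $P=P_{U_*}$, Gaussian integration by parts gives
\[
\E[\x_i\hat\sv_i^T]=W\,\E\big[\nabla^2\psi_{y_i}(W^T\x_i)\big]+U_*\,\E\big[\sv(U_*^T\x_i,y_i)\,\hat\sv_i^T\big].
\]
The last expectation is $\calI+O(\omega)$, because $\sv$ is bounded and Lipschitz and $\|\E\x\x^T\|_{\mathrm{op}}\le C$. Both $(I-WW^T)U_*$ and $I_k-W^TU_*$ have Frobenius norm at most $\omega$. Therefore, in the Frobenius norm,
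\[
\E[\hat U\mid W]=W+(I-WW^T)U_*+O(\omega^2)=U_*+U_*(I_k-W^TU_*)+O(\omega^2).
\]

To describe the fluctuation, let $\Pi$ be the projection onto the span of the columns of $W$ and $U$, which has dimension at most $2k$. Split $I-WW^T=(\Pi-WW^T)+(I-\Pi)$. The first part contributes a fluctuation $O_P(n^{-1/2})$. The vectors $(I-\Pi)\x_i$ are standard Gaussians on the kernel of $\Pi$, independent of the $\hat\sv_i$. So the second part has mean zero, and on an enlarged probability space it can be written as
\[
n_2^{-1/2}(I-\Pi)\,Z\,\hat\Sigma^{1/2}\calI^{-1},\qquad\hat\Sigma=\frac1{n_2}\sum_i\hat\sv_i\hat\sv_i^T=\calI+o_P(1),
\]
where $Z$ is a $d\times k$ standard Gaussian matrix independent of $W$. We have $\|\Pi Z\|_F=O_P(1)$ and $\|Z\|_F=O_P(\sqrt d)$. Collecting terms,
\[
\hat U=U_*(I_k+o_P(1))+n^{-1/2}Z\calI^{-1/2}+E,\qquad\|E\|_F=o_P\big(\sqrt{d/n}\big).
\]
This proves the first claim.

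For the second claim, the support function of $\{\hat U^T\bdelta:\|\bdelta\|_\infty\le\epsilon\}$ at a unit vector $\ab\in\real^k$ is $\epsilon\|\hat U\ab\|_1$. The matrix $U_*$ has only $k$ nonzero rows, so the first term contributes $O_P(\epsilon)=o_P(1)$. The term $E$ contributes at most $\epsilon\sqrt d\,\|E\|_F=o_P(1)$. The uniform law of large numbers on the unit sphere of $\real^k$ gives
\[
\epsilon\,n^{-1/2}\|Z\calI^{-1/2}\ab\|_1=\rho\sqrt{2/\pi}\,\|\calI^{-1/2}\ab\|_2+o_P(1),
\]
uniformly in $\ab$. The main term is the support function of $\calE$, which proves the claim.
\end{proof}

\subsection{Main Argument}
\paragraph{Lower bound.} Pass to a subsequence along which the objective tends to its limit inferior and $q_d$ converges weak-$*$ in $L^\infty(\real^k)$ to a Borel function $q$ with values in $[0,1]$. Then $\E R(f_S)\to\E_Q[\frac{1+y}2-y\,q(\ub)]$.

Let $\calV=\{\vb_0,\vb_1,\dots\}$ be a dense subset of the interior of $\calE$, with $\vb_0=0$. Fix $M$. Partition $\real^k$ into Borel sets $B_0,\dots,B_M$ such that, on $B_l$, the vector $\vb_l$ maximizes $g(\ub)(q(\ub)-q(\ub+\vb))$ over $\vb\in\{\vb_0,\dots,\vb_M\}$. When $\ub\in B_l$, let $\bdelta$ be the perturbation of Lemma~\ref{lem:attack} for $\vb_l$. It changes only irrelevant features, and so it preserves $g$. Therefore
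\[
\E\Radv(f_S)\ge\E\Big[g(\ub)\big(\mathbb I(f_S(\x)=1)-\mathbb I(f_S(\x+\bdelta)=1)\big)\Big].
\]
Apply Lemma~\ref{lem:attack} with $\phi$ equal to $g\,\mathbb I_{B_l}$ times the density of $\ub$. The right side becomes
\[
\sum_{l=0}^M\E_Q\Big[\mathbb I_{B_l}(\ub)\,g(\ub)\big(q_d(\ub)-q_d(\ub+\vb_l)\big)\Big]+o(1).
\]
The sets $B_l$ do not depend on $d$. So by weak-$*$ convergence this tends to $\E_Q[\max_{l\le M}g(\ub)(q(\ub)-q(\ub+\vb_l))]$. Letting $M\to\infty$, we find that the limit of the objective is at least $\mathcal J_\calV(q)$. By Lemma~\ref{lem:relax}, this is at least $V$.

\paragraph{Upper bound.} Fix a Lipschitz $q:\real^k\to[0,1]$. Let $\hat U$ be the estimator of Lemma~\ref{lem:estimator}, draw $r$ uniformly from $[0,1]$, and let $f_S(\x)=1$ exactly when $q(\hat U^T\x)>r$. This learner is equivariant. Dropping the constraint $g(\x+\bdelta)=g(\x)$ can only increase the adversarial risk. So averaging over $r$, as in Lemma~\ref{lem:relax}, bounds $\E[R(f_S)+\lambda\Radv(f_S)]$ by
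\[
\E\Big[\tfrac{1+y}2-y\,q(\hat U^T\x)\Big]+\lambda\,\E\Big[\sup_{\|\bdelta\|_\infty\le\epsilon}g(\ub)\big(q(\hat U^T\x)-q(\hat U^T\x+\hat U^T\bdelta)\big)\Big].
\]
Let $\ub_*=U_*^T\x$. The test point is independent of $(\hat U,U_*)$, so $(\ub_*,y)$ follows $Q$, and $g(\ub_*)=g(\ub)$. By Lemma~\ref{lem:estimator}, $\hat U^T\x=\ub_*+o_P(1)$, and all the vectors $\hat U^T\bdelta$ are within $o_P(1)$ of $\calE$. Since $q$ is bounded and Lipschitz, the last display is at most $\mathcal J_\calE(q)+o(1)$. By Lemma~\ref{lem:relax}, $\mathcal J_\calE(q)$ can be taken arbitrarily close to $V$. A diagonal choice of $q$, together with the lower bound, gives the required sequence.

\paragraph{Trade-off.} Since $g$ is a Bayes rule, $V\ge R(g)$. Suppose that $R(h_l)+\lambda H_\calE(h_l)\to R(g)$ for some classifiers $h_l$. Then $H_\calE(h_l)\to0$ and $R(h_l)\to R(g)$. As ties have probability zero, $h_l\to g$ in probability. The density of $\ub$ is positive, so also $h_l(\ub+\vb)\to g(\ub+\vb)$ in probability for each fixed $\vb$. Hence, for every $\vb\in\calE$,
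\[
\Pr\big(g(\ub+\vb)\ne g(\ub)\big)\le\lim_lH_\calE(h_l)=0 .
\]
So $g$ is invariant, up to null sets, under all small translations. It is then almost everywhere constant, contrary to the assumption. This shows that $V>R(g)$ and finishes the proof of Theorem~\ref{thm:exact}. \qed

\end{document}
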